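# Sharp logarithmic residual bounds for a self-adaptive Halpern algorithm on split feasibility and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Self-adaptive step sizes make it possible to solve split problems without knowing the norm of the linear operator $A$. We determine their cost in the second algorithm of Mekruksavanich et al., a Halpern iteration in which the adaptive step is followed by a nonexpansive mapping without averaging. Consider split feasibility problems with a fixed point constraint, where $A$ is surjective with norm one and condition number $\chi$, and the initial data lie within distance $R$ of a solution. Take anchor weights $\alpha_n=a(n+1)^{-p}$ with $0<p\le1$, and inner weights at most $\alpha_n^2$. For $\chi$ above a constant, the smallest residual among $N$ iterates has exact worst-case order
$$R\min\Big\{1,\sqrt{\log\chi/\log N}\Big\}.$$
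Hence a small residual $\varepsilon$ takes $\chi^{\Theta(R^2/\varepsilon^2)}$ iterations. The lower bound uses only linear data and holds for every admissible nonincreasing sequence of anchor weights. If $\chi$ is unrestricted, no admissible parameters give a uniform rate, even in $\mathbb R^{11}$. The upper bound also allows a monotone equilibrium constraint in the domain of $A$, with a fixed resolvent parameter.

**Keywords:** Split equilibrium problem; Split feasibility problem; Self-adaptive step size; Halpern iteration; Lower bound

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces, $C\subseteq H_1$ and $D\subseteq H_2$ nonempty closed convex sets, and $A:H_1\to H_2$ a bounded linear operator. For a bifunction $f$ on $C\times C$, write $\mathrm{EP}(f)=\{x\in C:f(x,y)\ge0\ \forall y\in C\}$, and likewise for $g$ on $D\times D$. We consider the split equilibrium problem of He [2] together with a nonexpansive mapping $S:H_1\to H_1$. The task is to find a point of
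$$\Psi=\{x\in \mathrm{EP}(f)\cap\mathrm{Fix}(S):Ax\in\mathrm{EP}(g)\},\tag{1}$$
which is assumed nonempty. For $f\equiv0$ and $g\equiv0$, this is the split feasibility problem [3] with a fixed point constraint.

In 1967, Halpern [4] introduced, for one nonexpansive mapping $W$, the iteration
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Wx_n.$$
Sabach and Shtern [5] proved that $\|x_n-Wx_n\|=O(1/n)$ for suitable weights. Tight constants in Hilbert space are due to Lieder [6] and, for an anchor different from the starting point, to He and Dong [7]. Polynomial rates are also known for alternating, inexact and other variants [8–10].

In 2012, López et al. [11] studied split feasibility algorithms whose step size does not involve $\|A\|$. Moudafi and Thakur [12] extended this step size to proximal problems in 2014.

In 2022, Mekruksavanich, Kaewyong, Jitpattanakul and Sitthithakerngkiet [1] combined anchoring and adaptive steps for problem (1). With the resolvents $T^f_r,T^g_r$ recalled in Section 2, put
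$$\omega(x)=\tfrac12\|(I-T^g_{r_n})Ax\|^2,\qquad \nabla\omega(x)=A^*(I-T^g_{r_n})Ax,\qquad \nabla\psi(x)=(I-T^f_{r_n})x .$$
Their Algorithm 2, which we run without a stopping test, is
$$\begin{cases}
\tau_n=\dfrac{\rho_n\,\omega(x_n)}{\|\nabla\omega(x_n)\|^2+\|\nabla\psi(x_n)\|^2},\\[2mm]
z_n=x_n-\tau_n\nabla\omega(x_n),\qquad u_n=T^f_{r_n}z_n,\\
y_n=\kappa_nv+(1-\kappa_n)u_n,\\
x_{n+1}=\alpha_nu+(1-\alpha_n)Sy_n,
\end{cases}\tag{2}$$
where $\tau_n=0$ if the denominator vanishes. Strong convergence is stated in [1, Theorem 3.2], without a rate.

The rates above do not transfer to (2), because the adaptive mapping $x_n\mapsto u_n$ need not be nonexpansive. The other standard argument needs $S$ to be averaged. Related work includes a convergence theorem for a Halpern-type method with one nonexpansive and one strongly quasi-nonexpansive mapping [13]. It also includes sharp convergence thresholds for vanishing $r_n$ when the fixed point step is strongly quasi-nonexpansive [14]. We know of no published upper or lower bound for the residual of (2).

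For $r_n\equiv r$, $x^*\in\Psi$ and $L=\max\{1,\|A\|\}$, define
$$\mathcal R(x)=\max\big\{\|x-Sx\|,\ \|x-T_r^fx\|,\ L^{-1}\|Ax-T^g_rAx\|\big\},$$
$$R=\max\{\|x_1-x^*\|,\|u-x^*\|,\|v-x^*\|\},\qquad \chi(A)=\frac{L}{\inf_{\|y\|=1}\|A^*y\|}.$$
The number $\chi(A)$ is finite exactly when $A$ is onto. It is then the usual condition number if $\|A\|\ge1$.

This paper has three aims:

1. to construct linear problems on which (2), with nonincreasing anchor weights and $\chi(A)=\chi$ large enough, needs $\chi^{\Omega(R^2/\varepsilon^2)}$ iterations to reach a small residual $\varepsilon$;
2. to prove the matching bound $\sum_n\mathcal R(x_n)^2/n=O(R^2\log(2\chi))$ for $g\equiv0$, constant $r_n$, power weights $\alpha_n$ and $\kappa_n\le\alpha_n^2$;
3. to characterize, in the same setting, the nonincreasing sequences that bound the residuals of a single problem from below.

Two ideas have classical antecedents. Akaike [15] showed that steepest descent on a quadratic settles into a pattern of period two. Our example uses a different mechanism to lock the step size to the period of a reflection. Our upper bound compares the iteration with itself at two different times, in the spirit of Crandall and Liggett [16] and Kobayashi [17].

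Section 2 collects the lemmas, and Section 3 proves the main theorems. Section 4 applies them to the parameters and the signal recovery model of [1]. Section 5 concludes.

## 2 Preliminaries

As in [1], the bifunctions $f$ and $g$ vanish on the diagonal, are monotone, are upper hemicontinuous in the first variable, and are convex and lower semicontinuous in the second. For $r>0$, let
$$T_r^f(x)=\{s\in C: f(s,t)+\tfrac1r\langle t-s,s-x\rangle\ge0\ \ \forall t\in C\}.$$
If $f\equiv0$, then $T^f_r=P_C$. If $g\equiv0$, then $T_r^g=P_D$.

**Lemma 2.1** ([18]) *The mapping $T=T^f_r$ is everywhere defined and single-valued, and $\mathrm{Fix}(T)=\mathrm{EP}(f)$. Moreover,*
$$\|Tx-Ty\|^2\le\|x-y\|^2-\|(x-Tx)-(y-Ty)\|^2 .$$

**Lemma 2.2** ([19, 20])

1. *If $W$ is nonexpansive, $w_n\rightharpoonup w$ and $w_n-Ww_n\to0$, then $Ww=w$.*
2. *Let $s_n,\xi_n\ge0$ and $\alpha_n\in[0,1]$ satisfy $s_{n+1}\le(1-\alpha_n)s_n+\xi_n$. If $\sum\alpha_n=\infty$ and $\sum\xi_n<\infty$, then $s_n\to0$.*

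Part 3 of the next lemma replaces nonexpansiveness of the adaptive step.

**Lemma 2.3** *In (2), let $g\equiv0$, $r_n\equiv r$ and $0<\rho\le\rho_n\le4-\rho$. Let $G_n$ be the denominator of $\tau_n$, and put*
$$\theta=\min\{1,\rho(4-\rho)\},\qquad e_n=\Big(\frac{\omega(x_n)^2}{G_n}+\|z_n-u_n\|^2\Big)^{1/2},$$
*with the quotient read as $0$ if $G_n=0$. Then:*

1. $\|u_n-x^*\|^2\le\|x_n-x^*\|^2-\theta e_n^2$ *for every $x^*\in\Psi$;*
2. $\|x_n-u_n\|\le5e_n$, $\ \|x_n-T^f_rx_n\|\le5e_n$, *and* $\operatorname{dist}(Ax_n,D)\le6Le_n$;
3. *if $\chi(A)\le\chi<\infty$, then for all $m,n$,*
$$\|u_n-u_m\|^2\le\|x_n-x_m\|^2-\theta e_n^2-\theta e_m^2+130\chi e_ne_m .$$

*Proof* Put $\phi(x)=\operatorname{dist}(Ax,D)$, $\phi_n=\phi(x_n)$ and $d_n=x_n-z_n$. Since $\langle Ax-P_DAx,P_DAx-P_DAy\rangle\ge0$, we have
$$\langle\nabla\omega(x),x-y\rangle\ge\phi(x)^2-\phi(x)\phi(y).\tag{3}$$
Taking $y=x^*$ shows that $G_n=0$ implies $\phi_n=0$. If $G_n>0$, then $\|d_n\|\le\rho_n\omega(x_n)/\sqrt{G_n}$ and $2\tau_n\phi_n^2=4\rho_n\omega(x_n)^2/G_n$. In both cases,
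$$\|d_n\|\le4e_n,\qquad 2\tau_n\phi_n^2-\|d_n\|^2+\|z_n-u_n\|^2\ge\theta e_n^2.\tag{4}$$
Part 1 follows from (3) with $y=x^*$, Lemma 2.1 and (4).

The first two bounds in part 2 follow from (4) and the nonexpansiveness of $I-T^f_r$. Then $\phi_n^2/2\le e_n\sqrt{G_n}\le e_n(L\phi_n+5e_n)$, which gives the third.

For part 3, Lemma 2.1 gives
$$\|u_n-u_m\|^2\le\|(x_n-x_m)-(d_n-d_m)\|^2-\|(z_n-u_n)-(z_m-u_m)\|^2 .$$
Expand the squares and apply (3) and (4) at both indices. This yields
$$\|u_n-u_m\|^2\le\|x_n-x_m\|^2-\theta e_n^2-\theta e_m^2+2(\tau_n+\tau_m)\phi_n\phi_m+34e_ne_m .$$
By the definition of $\chi(A)$, we have $\tau_n\phi_n\le\chi\|d_n\|/L\le4\chi e_n/L$. With part 2, this gives $2(\tau_n+\tau_m)\phi_n\phi_m\le96\chi e_ne_m$. Since $\chi\ge1$, part 3 follows. □

We also need weights that pair each index with much later ones.

**Lemma 2.4** *Let $0<\beta\le1$, $Q\ge4$ and $\ell_n=\log(1+1/n)$. For $n,m\ge1$, define*
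$$K_{nm}=\int_n^{n+1}\!\!\int_m^{m+1}\beta Q^\beta s^{\beta-1}t^{-1-\beta}\,\mathbf 1_{\{t\ge Qs\}}\,dt\,ds .$$

1. *We have $\sum_mK_{nm}=\ell_n$, and $K_{nm}>0$ implies $m+1\ge Q(n+1)/2$.*
2. *We have $K_{n+1,m}\le K_{nm}$ and $K_{n+1,m+1}\le\big(\frac{n+1}{n+2}\big)^{1-\beta}K_{nm}$.*
3. *Suppose that $B_m\ge0$ and $\sum_{k\le m<2k}\ell_mB_m\le H$ for all $k\ge1$. Then, with $c_\beta$ depending only on $\beta$,*
$$\sum_{n\le N}\sum_mK_{nm}B_m\le\sum_{n\le N}\ell_nB_n+c_\beta H\log Q\qquad(N\ge1).$$

*Proof* The integral of the kernel over $t\ge1$ equals $1/s$, and $K_{nm}>0$ forces $m+1>Qn$. This gives part 1.

The kernel is nonincreasing in $s$. Its value at $(s+1,t+1)$ is at most $(s/(s+1))^{1-\beta}$ times its value at $(s,t)$. This gives part 2.

Integrating first in $s$, we get
$$\sum_{n\le N}K_{nm}\le\ell_m\min\{1,(Q(N+1)/m)^\beta\}.$$
Split the indices $m>N$ into the ranges $2^i(N+1)\le m<2^{i+1}(N+1)$. Together they contribute at most $H\sum_{i\ge0}\min\{1,(Q2^{-i})^\beta\}\le c_\beta H\log Q$. This gives part 3. □

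## 3 Results

We begin with the lower bound. It applies both to the fixed point residual and to the difference of consecutive iterates, so we put
$$\mathcal D_n=\min\{\|x_n-Sx_n\|,\ \|x_{n+1}-x_n\|\}.$$

**Condition 3.1** Let $r_n>0$, $\alpha_n\in(0,1)$, $\kappa_n\in[0,1)$, and put $\lambda_n=1-(1-\alpha_n)(1-\kappa_n)$. For constants $\rho>0$, $\bar\lambda<1$ and $M\ge1$, consider the following requirements:

- (C1) $\rho\le\rho_n<4$ and $\lambda_n\le\bar\lambda$ for all $n$;
- (C2) $\lambda_{n+1}\le M\lambda_n$ for all $n$;
- (C3) $\lambda_n\le M\lambda_k$ for all $k\le n$.

Clearly (C3) implies (C2). We call the parameters *admissible* if they satisfy [1, Condition 3.2]. In that case $\alpha_n\to0$, $\kappa_n/\alpha_n\to0$ and $\inf\rho_n(4-\rho_n)>0$. So admissible parameters satisfy (C1) with suitable constants, and they satisfy (C3) if $\{\alpha_n\}$ is nonincreasing.

**Theorem 3.1** *Given $\rho,\bar\lambda,M$, there are $c>0$ and $\chi_0\ge2$ with the following property. Let $\chi\ge\chi_0$, $N\ge2$ and $J=\lceil2\log N/\log\chi\rceil$. There is a problem (1) in $H_1=\mathbb R^{5J+6}$ such that:*

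- *$f\equiv0$, $g\equiv0$, $C$ is a subspace, $D=\{0\}$, and $S$ is a linear reflection;*
- *$\|A\|=1$, $\chi(A)=\chi$, $\Psi=\{0\}$, and $x_1=u=v$ is a unit vector.*

*For this problem, all parameters satisfying (C1), and all $n\le N$:*

1. *$\mathcal D_n\ge c/\sqrt J$ if (C3) holds;*
2. *$\mathcal D_n\ge c/J$ if (C2) holds;*
3. *$\mathcal D_n\ge c$ if $\chi\ge N^2$, in which case $H_1=\mathbb R^{11}$.*

The problem depends only on $\chi$ and $N$, so the parameters may even be chosen during the run. We use the following family.

**Construction 1** Let $1\le J\le\infty$, $\Lambda=\sqrt\chi$ and $\mu_j=\frac14\Lambda^{-j}$. Let $H_1$ be the Hilbert sum of one extra copy of $\mathbb R$ and blocks $\mathbb R^5$ indexed by the integers $0\le j\le J$. Block $j$ has coordinates $(\xi_j,\eta_j,\zeta_j,s_j,s'_j)$. Let $H_2$ be the corresponding sum of copies of $\mathbb R^2$.

- The operator $A$ ignores the extra coordinate and maps block $j$ to
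$$\Big(\sqrt{\tfrac{\mu_j}2}\,(\eta_j+\zeta_j)+\sqrt{1-\mu_j}\;s_j,\ \ \sqrt{\tfrac{\mu_j}2}\,(\eta_j-\zeta_j)+\sqrt{\chi^2-\mu_j}\;s_j'\Big).$$
- Put $C=\{x:s_j=s_j'=0\ \forall j\}$, $D=\{0\}$, $f\equiv0$ and $g\equiv0$.
- The mapping $S$ exchanges $\xi_j$ and $\eta_j$ in every block, changes the sign of the extra coordinate, and fixes the other coordinates.
- Choose positive square-summable numbers $\sigma_j$ with $\frac12\le\sigma_{j+1}/\sigma_j\le2$. The vector $x_1=u=v$ has blocks $\sigma_j(1,1,1,0,0)$ and extra coordinate $\sigma_0$.

The two rows of each block of $A$ are orthogonal, with norms $1$ and $\chi$. Hence $\chi(A)=\chi$. A point of $C\cap\ker A$ has $\eta_j=\zeta_j=0$, so $\Psi=\{0\}$.

The step sizes will turn out to be long at odd times and very short at even times. As a result, the two entries exchanged by $S$ decay at very different speeds. Each block keeps them apart over a range of times with ratio $\Lambda$, and then the next block takes over.

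**Lemma 3.2** *There are $c,\chi_0>0$, depending only on $\rho,\bar\lambda,M$, such that the following holds in Construction 1 for $\chi\ge\chi_0$. Assume (C1), and assume either (C2) or $J=1$. Let $1\le n\le\Lambda^J$.*

1. *If $J<\infty$ and all $\sigma_j$ equal $\sigma$, then $\mathcal D_n\ge c\sigma/\sqrt J$.*
2. *If (C3) holds, then $\mathcal D_n\ge c\sigma_{j(n)}$ for an index $j(n)$ with $\Lambda^{j(n)}\le n$ that does not depend on $\{\sigma_j\}$.*

*Proof* In this proof, the constants in $\lesssim$ and $\gtrsim$, and the meaning of "large $\Lambda$", depend only on $\rho,\bar\lambda,M$.

*Step 1. A formula for the iterates.* The iterates stay in $C$, so $\nabla\psi(x_n)=0$. For $x\in C$,
$$\|Ax\|^2=\sum_j\mu_j(\eta_j^2+\zeta_j^2),\qquad \|A^*Ax\|^2=\|Ax\|^2+\frac{\chi^2-1}2\sum_j\mu_j(\eta_j-\zeta_j)^2 .$$
Thus, in terms of the coordinates of $x_n$,
$$\tau_n=\frac{\rho_n/2}{1+(\chi^2-1)q_n}<2,\qquad q_n=\frac{\sum_j\mu_j(\eta_j-\zeta_j)^2}{2\sum_j\mu_j(\eta_j^2+\zeta_j^2)}.\tag{5}$$
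Block $j$ of $P_CA^*Ax$ is $\mu_j(0,\eta_j,\zeta_j,0,0)$. One iteration therefore acts by
$$(\xi_j,\eta_j,\zeta_j)\mapsto\lambda_n\sigma_j(1,1,1)+(1-\lambda_n)\big((1-\tau_n\mu_j)\eta_j,\ \xi_j,\ (1-\tau_n\mu_j)\zeta_j\big).\tag{6}$$
Since $\tau_n\mu_j\le\frac12$, these three coordinates stay in $(0,\sigma_j]$.

We write the solution of (6) as an expectation. Put $\lambda_i=1$ for $i\le0$. For fixed $n$, give $k\in\{1,\dots,n\}$ the probability $\lambda_{k-1}\prod_{i=k}^{n-1}(1-\lambda_i)$. Equivalently,
$$\mathbb P(n-k\ge t)=\prod_{i=1}^t(1-\lambda_{n-i}),\qquad t=0,1,2,\dots\tag{7}$$
Define
$$X_j=\prod_{k\le i<n,\ i\text{ even}}(1-\tau_i\mu_j),\qquad Y_j=\prod_{k\le i<n,\ i\text{ odd}}(1-\tau_i\mu_j).$$
Induction in (6) shows that the coordinates of $x_n$ are
$$(\xi_j,\eta_j,\zeta_j)=\begin{cases}\sigma_j\big(\mathbb EX_j,\ \mathbb EY_j,\ \mathbb E[X_jY_j]\big),&n\text{ odd},\\ \sigma_j\big(\mathbb EY_j,\ \mathbb EX_j,\ \mathbb E[X_jY_j]\big),&n\text{ even}.\end{cases}\tag{8}$$

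Let $Z$ be the number of odd integers in $[k,n)$. This interval contains at most $Z+1$ even integers, and $Z<n\le\Lambda^J$. Put
$$t_j=Z\Lambda^{-j},\qquad\pi_*=\mathbb P(Z=0),\qquad\pi_j=\mathbb P(\Lambda^j\le Z<\Lambda^{j+1}),\qquad\nu_j=\mu_j\sigma_j^2 .$$
Note that $\Lambda/4\le\nu_j/\nu_{j+1}\le4\Lambda$.

*Step 2. The step sizes alternate.* Put $\delta=\Lambda^{-3}$ and $\gamma=1-e^{-\rho/16}$. We claim that, for large $\Lambda$,
$$\tau_n\ge\rho/4\quad(n\text{ odd}),\qquad\tau_n\le\delta\quad(n\text{ even}).\tag{9}$$
Suppose that this holds at all indices below $n$. Since $e^{-2x}\le1-x\le e^{-x}$ on $[0,\frac12]$, we get
$$e^{-t_j}\le Y_j\le e^{-\rho t_j/16},\qquad 0\le1-X_j\le\delta\mu_j(Z+1)\le\tfrac\delta4(1+t_j).\tag{10}$$
In particular, for large $\Lambda$,
$$Y_j\le1-\gamma\ \text{ if }Z\ge\Lambda^j,\qquad X_j\ge1-\gamma/2\ \text{ if }Z<\Lambda^{j+1}.\tag{11}$$

*Case 1: $n$ is odd.* By (8), $\eta_j-\zeta_j=\sigma_j\mathbb E[Y_j(1-X_j)]$. For $j<J$ and $\Lambda\ge32/\rho$, inequality (10) gives
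$$\mathbb E[Y_j(1-X_j)]\le\delta\,\mathbb E\big[(1+t_j)e^{-\rho t_j/16}\big]\lesssim\delta\,\mathbb Ee^{-t_j/\Lambda}\le\delta\,\mathbb EY_{j+1}.$$
For $j=J<\infty$ we have $t_J<1$, so $\mathbb E[Y_J(1-X_J)]\le\delta\,\mathbb EY_J$. Square these bounds, multiply by $\nu_j$ and sum. Since $\nu_j\le4\Lambda\nu_{j+1}$, we obtain
$$q_n\lesssim\delta^2\Lambda=\Lambda^{-5}.$$
As $\chi^2=\Lambda^4$, it follows that $\chi^2q_n\le1$ for large $\Lambda$. Now (5) gives $\tau_n\ge\rho/4$.

*Case 2: $n$ is even.* Here $\eta_j-\zeta_j=\sigma_jF_j$, where, by (11),
$$F_j:=\mathbb E[X_j(1-Y_j)]\ge\gamma\,\mathbb E\big[X_j\mathbf 1_{\{Z\ge\Lambda^j\}}\big]\ge\tfrac\gamma2\pi_j .$$
We have $\pi_*=\lambda_{n-1}$ and $\pi_0\ge\lambda_{n-2}(1-\lambda_{n-1})$, so (C2) gives $\pi_*\lesssim\pi_0$. The same bound holds if $J=1$, because then $\pi_0=1-\pi_*\ge1-\bar\lambda$. Hence
$$\mathbb EX_j\le\pi_*+\sum_{i<j}\pi_i+\mathbb E\big[X_j\mathbf 1_{\{Z\ge\Lambda^j\}}\big]\lesssim\sum_{i\le j}F_i .$$
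For $\Lambda\ge16$, this implies $\sqrt{\nu_j}\,\mathbb EX_j\lesssim\sum_{i\le j}2^{i-j}\sqrt{\nu_i}\,F_i$. By Young's convolution inequality,
$$\sum_j\nu_j(\mathbb EX_j)^2\lesssim\sum_j\nu_jF_j^2 .$$
Since $0\le\zeta_j\le\eta_j=\sigma_j\mathbb EX_j$, we conclude that $q_n\gtrsim1$. By (5), $\tau_n\lesssim\Lambda^{-4}$, and so $\tau_n\le\delta$ for large $\Lambda$.

This proves (9). Consequently (10) and (11) hold for all $n\le\Lambda^J$.

*Step 3. The exchanged entries stay apart.* For $n=1$, the extra coordinate gives $\mathcal D_1\ge2(1-\bar\lambda)\sigma_0$. Both assertions then hold, with $j(1)=0$. From now on let $n\ge2$.

If $Z\ge1$ and $\delta\le\rho/8$, then
$$X_j\ge(1-\delta\mu_j)^{2Z}\ge(1-\rho\mu_j/4)^Z\ge Y_j .$$
If $Z=0$, then $X_j-Y_j\ge-\delta\mu_j$. Together with (11), these bounds give $\mathbb E[X_j-Y_j]\ge\frac\gamma2\pi_j-\delta\mu_j$.

By (8), block $j$ of $x_n-Sx_n$ has a coordinate equal to $\sigma_j\mathbb E[X_j-Y_j]$. By (6) and (9), block $j$ of $x_{n+1}-x_n$ has a coordinate that is at least $\sigma_j(\mathbb E[X_j-Y_j]-\delta\mu_j)$. This is the second coordinate for odd $n$ and the first for even $n$. Therefore
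$$\mathcal D_n^2\ge\sum_j\sigma_j^2\big(\tfrac\gamma2\pi_j-2\delta\mu_j\big)_+^2 .\tag{12}$$
Now $\sum_{j<J}\pi_j=\mathbb P(Z\ge1)\ge(1-\bar\lambda)^2$ and $\sum_j\mu_j\le1$. For large $\Lambda$, part 1 follows from (12) and the Cauchy–Schwarz inequality.

*Step 4. Under (C3), some $\pi_j$ is bounded below.* If $n\in\{2,3\}$, then $\pi_0\ge(1-\bar\lambda)^2$. Let $n\ge4$, and let $t$ be the least integer $t\ge4$ with $\sum_{i=1}^t\lambda_{n-i}>\frac12$. By (7),
$$\mathbb P(n-k\ge t-1)\ge\min\{\tfrac12,(1-\bar\lambda)^3\}.$$
Condition (C3) gives $\sum_{i=t+1}^{2t}\lambda_{n-i}\ge1/(2M)$, and hence
$$\mathbb P(n-k\ge2t)\le e^{-1/(2M)}\,\mathbb P(n-k\ge t-1).$$
So the event $t-1\le n-k<2t$ has probability $\gtrsim1$. On this event $Z$ lies in $[t/4,t]$, which is covered by two of the intervals $[\Lambda^j,\Lambda^{j+1})$.

Thus $\pi_{j(n)}\gtrsim1$ for some $j(n)$, and necessarily $\Lambda^{j(n)}\le n$. The numbers $\pi_j$ do not depend on $\{\sigma_j\}$. For large $\Lambda$, part 2 follows from (12). □

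*Proof of Theorem 3.1* Use Construction 1 with the stated $J$ and $\sigma_j=(3J+4)^{-1/2}$. Then $\|u\|=1$ and $N\le\Lambda^J$. Replace $A$ by $A/\chi$. This changes neither $\chi(A)$ nor the iterates, because $D=\{0\}$ and $\nabla\psi(x_n)=0$.

Assertion 1 follows from Lemma 3.2(2). Assertions 2 and 3 follow from Lemma 3.2(1), since $\chi\ge N^2$ gives $J=1$. □

We next show that assertion 1 is sharp in both $N$ and $\chi$.

**Condition 3.2** Let $r_n\equiv r>0$ and $0<\rho\le\rho_n\le4-\rho$. Let
$$\alpha_n=a(n+1)^{-p},\qquad 0\le\kappa_n\le\alpha_n^2,$$
where $0<p\le1$ and $0<a<2^p$.

These parameters satisfy (C1), and they satisfy (C3) with $M=2$.

**Theorem 3.3** *Assume Condition 3.2, $g\equiv0$ and $\chi(A)\le\chi<\infty$. There is a constant $c'$, depending only on $a,p,\rho$, such that*
$$\sum_{n=1}^\infty\frac{\mathcal R(x_n)^2}{n}\le c'R^2\log(2\chi).\tag{13}$$
*If $p=1$, then $\{x_n\}$ also converges strongly to $P_\Psi u$.*

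*Proof* In Steps 1–4, implied constants depend only on $a,p,\rho$. The case $R=0$ is trivial. Dilating both spaces by the same factor leaves $\tau_n$ unchanged, so we may assume $R=1$.

*Step 1. Estimates at one time.* By Lemma 2.3(1) and induction, the points $x_n,u_n,y_n,Sy_n$ lie in the closed unit ball about $x^*$. Convexity gives
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\theta e_n^2+2\alpha_n .\tag{14}$$
Put $h_n=e_n^2/\alpha_n$. Summing (14) shows that, for all $k\ge1$,
$$\sum_{k\le n<2k}\ell_nh_n\le\frac{1+2k\alpha_k}{\theta k\alpha_{2k}}\lesssim1 .\tag{15}$$
Also, $\|x_n-Sx_n\|\le\|x_n-x_{n+1}\|+\|x_{n+1}-Sy_n\|+\|y_n-x_n\|$. With Lemma 2.3(2), this gives
$$\mathcal R(x_n)\le\|x_{n+1}-x_n\|+4\alpha_n+6e_n .\tag{16}$$

*Step 2. An estimate at two times.* Put $\Delta_{nm}=\|x_n-x_m\|^2$ and $b_n=(1-\alpha_n)\|Sy_n-u\|^2\in[0,4]$. We use the identity
$$\|sx-ty\|^2=st\|x-y\|^2+(s-t)(s\|x\|^2-t\|y\|^2).$$
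Since $x_{n+1}-u=(1-\alpha_n)(Sy_n-u)$, it gives
$$\Delta_{n+1,m+1}=(1-\alpha_n)(1-\alpha_m)\|Sy_n-Sy_m\|^2+(\alpha_n-\alpha_m)(b_m-b_n).$$
We have $\|y_n-u_n\|\le2\kappa_n$, and all distances in the ball are at most $2$. So, for $m\ge n$,
$$\|Sy_n-Sy_m\|^2\le\|y_n-y_m\|^2\le\|u_n-u_m\|^2+16\alpha_n^2 .$$
Put $c_1=\theta(1-\alpha_1)/4$ and $c_2=130^2/(2\theta)$, so that $130\chi e_ne_m\le\frac\theta2e_n^2+c_2\chi^2e_m^2$. Lemma 2.3(3) now yields, for $m\ge n$,
$$\Delta_{n+1,m+1}\le(1-\alpha_n)\Delta_{nm}+(\alpha_n-\alpha_m)(b_m-b_n)-2c_1e_n^2+c_2\chi^2e_m^2+16\alpha_n^2 .\tag{17}$$

*Step 3. The weights.* Apply Lemma 2.4 with
$$\beta=\frac a{10},\qquad\eta=\min\Big\{\frac a{10},\frac{c_1}{2c_2\chi^2}\Big\},\qquad Q=2\eta^{-1/p}.$$
Then $\eta\le\frac15$ and $\log Q\lesssim\log(2\chi)$. If $K_{nm}>0$, then $m>n$ and $\alpha_m\le\eta\alpha_n$. In that case put $w_{nm}=K_{nm}/(\alpha_n-\alpha_m)$, and otherwise put $w_{nm}=0$. Then
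$$K_{nm}\le\alpha_nw_{nm}\le2K_{nm},\qquad c_2\chi^2w_{nm}e_m^2\le c_1K_{nm}h_m .\tag{18}$$

We claim that
$$w_{nm}\ge(1-\alpha_{n+1}/2)\,w_{n+1,m+1}.\tag{19}$$
We may assume $K_{n+1,m+1}>0$, and then $K_{nm}>0$ as well. Let $t=1/(n+2)\le\frac13$. Since $\alpha_{n+1}\ge(1-t)\alpha_n$ and $\alpha_{m+1}\le\alpha_m\le\eta\alpha_n$,
$$\frac{\alpha_{n+1}-\alpha_{m+1}}{\alpha_n-\alpha_m}\ge1-\frac t{1-\eta}\ge(1-t)(1-3\eta t).$$
By Lemma 2.4(2), it follows that
$$\frac{w_{nm}}{w_{n+1,m+1}}\ge(1-t)^\beta(1-3\eta t)\ge1-(2\beta+3\eta)t\ge1-\frac{at}2 .$$
As $at\le\alpha_{n+1}$, this proves (19).

*Step 4. Summation.* Put
$$\Phi_n=\sum_mw_{nm}\Delta_{nm},\qquad V_n=(1-\alpha_n/2)\Phi_n,\qquad B_n=b_n+c_1h_n .$$
Multiply (17) by $w_{nm}$ and sum over $m$. By (18), (19) and Lemma 2.4(1),
$$\tfrac12\alpha_n\Phi_n+c_1\ell_nh_n\le V_n-V_{n+1}+\sum_mK_{nm}B_m-\ell_nB_n+32\ell_n\alpha_n .$$
By (15), Lemma 2.4(3) applies to $\{B_n\}$ with $H\lesssim1$. Moreover, $V_n\ge0$, $V_1\le8\ell_1/\alpha_1$ and $\sum\ell_n\alpha_n\lesssim1$. Summing over $n\le N$ and letting $N\to\infty$, we obtain
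$$\sum_n\alpha_n\Phi_n+\sum_n\ell_nh_n\lesssim\log(2\chi).\tag{20}$$

For every $m$ we have $\|x_{n+1}-x_n\|^2\le2\Delta_{nm}+2\Delta_{n+1,m}$. Multiply by $K_{n+1,m}$, use $K_{n+1,m}\le K_{nm}$, and sum over $m$. This gives
$$\ell_{n+1}\|x_{n+1}-x_n\|^2\le2\alpha_n\Phi_n+2\alpha_{n+1}\Phi_{n+1}.$$
Since $\ell_n\ge\ell_{n+1}\ge1/(3n)$, $e_n^2\le h_n$ and $\sum\alpha_n^2/n\lesssim1$, inequality (13) follows from (16) and (20).

*Step 5. Strong convergence for $p=1$.* Let $s=P_\Psi u$ and $\varepsilon>0$. By Lemma 2.2(1), every weak cluster point of a bounded sequence whose residuals tend to zero lies in $\Psi$. Also, $\langle u-s,y-s\rangle\le0$ for $y\in\Psi$. Hence there is $c_\varepsilon$ such that
$$\langle u-s,x-s\rangle\le\varepsilon+c_\varepsilon\mathcal R(x)^2\qquad\text{whenever }\|x-x^*\|\le1 .$$
Lemma 2.3(1), applied at $s$, then gives
$$\begin{aligned}\|x_{n+1}-s\|^2&\le(1-\alpha_n)\|y_n-s\|^2+2\alpha_n\langle u-s,x_{n+1}-s\rangle\\&\le(1-\alpha_n)\|x_n-s\|^2+2\alpha_n\varepsilon+\kappa_n\|v-s\|^2+2c_\varepsilon\alpha_n\mathcal R(x_{n+1})^2 .\end{aligned}$$
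The last two terms are summable, by $\kappa_n\le\alpha_n^2$ and (13). Apply Lemma 2.2(2) to $(\|x_n-s\|^2-2\varepsilon)_+$ and let $\varepsilon\to0$. □

**Theorem 3.4** *Fix parameters satisfying Condition 3.2, and consider problems (1) with $g\equiv0$. There is a constant $\chi_0$ such that the following statements hold, with all constants depending only on $a,p,\rho$.*

1. *For $\chi\ge\chi_0$ and $N\ge2$, the supremum of $R^{-1}\min_{n\le N}\mathcal R(x_n)$ over all problems with $\chi(A)\le\chi$ and all initial data with $R>0$ has order*
$$\min\Big\{1,\sqrt{\log\chi/\log N}\Big\}.$$
*Hence, for $\varepsilon/R$ below a constant, the worst-case number of iterations needed to reach residual $\varepsilon$ is $\chi^{\Theta(R^2/\varepsilon^2)}$.*

2. *Let $\{\varepsilon_n\}$ be positive and nonincreasing. There are a problem with $A$ onto and initial data such that $\mathcal R(x_n)\ge\varepsilon_n$ for all $n$ if and only if*
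$$\sum_n\varepsilon_n^2/n<\infty .$$
*In that case one can even arrange that $\mathcal D_n\ge\varepsilon_n$ for all $n$.*

3. *The last iterate has no uniform rate. There is $c>0$ such that, for every $N$, some problem with $\chi(A)=\chi_0$ and $R>0$ has $\mathcal R(x_N)\ge cR$.*

*Proof* The upper bound in part 1 follows from (13), $\sum_{n\le N}1/n\ge\log N$ and $\mathcal R(x_n)\le2R$. The lower bound is Theorem 3.1(1), since $J\le3\max\{1,\log N/\log\chi\}$.

Necessity in part 2 follows from (13). For sufficiency, use Construction 1 with $J=\infty$ and $\chi=\chi_0$. By Cauchy condensation, the numbers $\varepsilon'_j=\varepsilon_{\lceil\Lambda^j\rceil}$ are square-summable. With $c$ from Lemma 3.2, put
$$\sigma_j=c^{-1}\max_{i\le j}2^{i-j}\varepsilon_i' .$$
This sequence is square-summable, and $\sigma_j/2\le\sigma_{j+1}\le\sigma_j$. Lemma 3.2(2) gives $\mathcal D_n\ge\varepsilon'_{j(n)}\ge\varepsilon_n$.

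For part 3, take instead $\sigma_j=2^{-|j-j(N)|}$. Then $R^2\le6$, and Lemma 3.2(2) bounds $\mathcal D_N$ below by a constant. □

**Remark 3.5** In Construction 1 we have $\nabla\psi(x_n)=0$, so the step size in (2) coincides with those of [11] and [12]. The lower bounds therefore remain valid if either of those rules is used in (2). The upper bound uses $g\equiv0$ through inequality (3). This is the case in which $\nabla\omega$ is known to be a true gradient, as noted in [1].

## 4 Examples and applications

### 4.1 Application to the split feasibility problem

Take $f\equiv0$ and $g\equiv0$, with the parameters of [1, Example 4.5]:
$$\alpha_n=\frac1{2n+2},\qquad\kappa_n=\alpha_n^2,\qquad\rho_n=2 .$$
The resolvents do not depend on $r_n$, so Theorems 3.3 and 3.4 apply. The next two examples use standard estimates to show that the slow rate needs both the adaptive step and the absence of averaging. We take $R=1$.

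**Example 4.1** Replace $\tau_n$ by the constant $L^{-2}$. The mapping $x_n\mapsto u_n$ is then nonexpansive, so
$$\|x_{n+1}-x_n\|\le(1-\alpha_n)\|x_n-x_{n-1}\|+O(n^{-2}).\tag{21}$$
Since $\prod_{i=k+1}^n(1-\alpha_i)=O(\sqrt{k/n})$, this gives $\|x_{n+1}-x_n\|=O(n^{-1/2})$.

Inequalities (14) and (16) hold with $\theta=1$ and $e_n^2=L^{-2}\operatorname{dist}(Ax_n,D)^2+\|z_n-u_n\|^2$. Summing (14) over $N/2\le n\le N$ shows that $\min_{n\le N}\mathcal R(x_n)=O(N^{-1/2})$, uniformly in $A$.

**Example 4.2** Keep the adaptive step, but use the averaged update of [1, Algorithm 1],
$$x_{n+1}=\alpha_nu+(\tfrac12-\alpha_n)x_n+\tfrac12Sy_n .$$
Lemma 2.3(1) gives
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2+2\alpha_n-\tfrac12e_n^2-\tfrac18\|x_n-Sy_n\|^2 .$$
Also, $\mathcal R(x_n)\le\|x_n-Sy_n\|+2\kappa_n+6e_n$. Summing over $N/2\le n\le N$ again gives $\min_{n\le N}\mathcal R(x_n)=O(N^{-1/2})$, uniformly in $A$.

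**Table 1** Worst-case number of iterations to reach a small residual $\varepsilon$, for $\chi(A)\le\chi$ and $\chi\ge\chi_0$

| Method | Iterations |
|---|---|
| Iteration (2) with constant step | $O(R^2/\varepsilon^2)$ |
| Algorithm 1 of [1] | $O(R^2/\varepsilon^2)$ |
| Algorithm 2 of [1] | $\chi^{\Theta(R^2/\varepsilon^2)}$ |

**Remark 4.3** For these weights and constant $r_n$, inequality (59) of [1] asserts the recursion (21) for the adaptive step. Theorem 3.4(2) with $\varepsilon_n=1/\log(n+1)$ shows that this recursion fails. Theorem 3.3 recovers strong convergence for these weights when $g\equiv0$ and $A$ is onto.

Our lower bounds also cover $\|x_{n+1}-x_n\|$. Since $\|x_2-x_1\|\le2R$, they apply to the stopping quantity $\|x_{n+1}-x_n\|/\|x_2-x_1\|$ used in [1, Examples 4.1 and 4.3].

### 4.2 Application to signal recovery

In the recovery model of [1], $C$ is an $\ell_1$-ball and $D$ is a single point. The problems of Theorem 3.1 can be put in this form. Replace $S$ by the linear nonexpansive mapping $SP_C$, and then replace the subspace $C$ by the $\ell_1$-ball of radius $\sqrt{5J+6}$.

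The points $x_n$ and $z_n$ lie in the Euclidean unit ball, so the new projection fixes them. The iterates, their fixed point residuals and the solution set are unchanged. Thus the lower bounds hold for this model with a linear fixed point constraint. They do not apply to the choice $S=I$ made in the recovery experiment of [1].

## 5 Conclusions

For $g\equiv0$, parameters satisfying Condition 3.2, and $\chi$ above a constant, Algorithm 2 of [1] has worst-case complexity $\chi^{\Theta(R^2/\varepsilon^2)}$. Its step size avoids the norm of $A$, but the condition number of $A$ then enters as the base of an exponential. Without a bound on the condition number, [1, Theorem 3.2] cannot be given a uniform residual rate for any admissible parameters, even for linear problems in $\mathbb R^{11}$. Averaging, as in Algorithm 1 of [1], removes this effect.

We have not proved an upper bound for general $g$. We also do not know whether weights that satisfy (C2) but not (C3) can attain the order $\log\chi/\log N$ permitted by Theorem 3.1(2).
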